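# On the Stability of Sparse Convolutions on Non-Abelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse convolutions on torsion-free Abelian groups obey a reverse Young inequality whose constant depends only on the support sizes $s$ and $f$. We ask how much of this is owed to commutativity. We prove the inequality with the constant $\exp(-C(sf)^4)$ on every residually torsion-free nilpotent group, free groups included. For fixed $s\ge3$, however, the best constant detects commutativity: on a torsion-free nilpotent group it decays at most polynomially in $f$ if the group is Abelian, and at a stretched exponential rate otherwise. For $s=3$ on the discrete Heisenberg group the rate is exactly $\exp(-\Theta(f^{1/4}))$. The proofs rest on a compression of the center and on Nazarov's versions of the Turán lemma.

## I. Introduction

Several basic facts about sumsets in torsion-free Abelian groups survive without commutativity, for instance Kemperman's inequality $|IJ|\ge|I|+|J|-1$ [4]. We examine from this point of view an analytic consequence of sumset theory. Walk, Jung and Pfander [11] showed that on a torsion-free Abelian group $G$, all sequences $x$ and $y$ with at most $s$ and $f$ non-zero entries satisfy
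$$\|x*y\|_2\ge\alpha\,\|x\|_2\|y\|_1 \tag{1}$$
for some $\alpha>0$ depending only on $s$ and $f$. We write $\alpha_G(s,f)$ for the best constant.

Their proof moves both supports into an interval of $\mathbb Z$ by a Freiman isomorphism and gives $\log(1/\alpha_G(s,s))=O(s^3\log s)$. Known inequalities for lacunary polynomials give more. The Mahler measure bound of Dobrowolski and Smyth [1] yields $\log(1/\alpha_G(s,f))=O(s+f)$, and Nazarov's Turán lemma [8] yields $O(s\log 2f)$. The pair $(1+g)^{s-1}$, $(1-g)^{s-1}$ shows that exponential decay is unavoidable for $s=f$.

Inequality (1) makes sense on every discrete group, but the tools just named need commutativity. On an ordered group the classical leading-term argument gives $x*y\ne0$, see [2], and Linnell [7] extended this to $y\in\ell^2(G)$. Made quantitative, the leading-term argument gives a doubly exponentially small constant (Appendix A). We know of no better earlier bound for the non-Abelian groups considered here.

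There are also new cancellations. If $ab=e^{2\pi i/n}ba$, then $(a+b)^n=a^n+b^n$. Hence the product of $1+a+b$ and $\sum_{k<n}(-1)^k(a+b)^k$ consists of three unimodular terms, although the second factor is exponentially large. The same identity underlies work of Boschheidgen on finite quotients of the Heisenberg group and Kammeyer's counterexample to determinant approximation, see [3, Theorems 2 and 11]. Those results do not involve sparsity.

We prove that
$$\alpha_G(s,f)\ge\exp\big(-C(sf)^4\big) \tag{2}$$
with one absolute constant for all residually torsion-free nilpotent groups. This class contains free groups, right-angled Artin groups and pure braid groups. If $G$ is torsion-free nilpotent and not Abelian, and $s\ge3$ is fixed, then for some $\delta>0$ and all large $f$,
$$\exp(-Cf^{1-\delta})\le\alpha_G(s,f)\le\exp(-cf^{1/4}). \tag{3}$$
So stability persists, but the polynomial rate of the Abelian case is lost. For $s=3$ and groups of class two, such as the Heisenberg group, we show that $1/4$ is the true exponent. We do not determine the exponent in the remaining cases of (3), and we do not expect the power $4$ in (2) to be optimal.

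The paper proceeds as follows. Section III compresses the center of a nilpotent group and compares a convolution with its image in the quotient. Theorem 1 deduces (2), and Theorem 2 gives the lower bound in (3). Theorem 3 is the sharp lower bound for three terms. We close with the matching cancellations in Theorem 4. Three auxiliary estimates are proved in the Appendix.

## II. Notation

Groups are discrete and written multiplicatively. We identify a finitely supported $x:G\to\mathbb C$ with $\sum_g x(g)g$, so that
$$(x*y)(g)=\sum_{uv=g}x(u)y(v)$$
is the product in the group ring. We put $\#x=|\operatorname{supp}x|$ and $\Sigma_s(G)=\{x:\#x\le s\}$. A norm without subscript is the $\ell^1$-norm. A group homomorphism induces a ring homomorphism that does not increase this norm. Logarithms are natural, and $C,c$ denote positive constants, absolute unless stated otherwise.

It is convenient to work with the *loss*
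$$L_G(s,f)=\sup\Big\{\log\frac{\|x\|\,\|y\|}{\|x*y\|}:\ 0\ne x\in\Sigma_s(G),\ 0\neq y\in\Sigma_f(G)\Big\}.$$
By the Cauchy–Schwarz inequality,
$$(sf)^{-1/2}e^{-L_G(s,f)}\le\alpha_G(s,f)\le s^{1/2}e^{-L_G(s,f)}. \tag{4}$$

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(t)=e^{2\pi it}$, and let $|E|$ be the normalized measure of $E\subset\mathbb T^d$. A sparse sequence $p$ on $\mathbb Z^d$ is also regarded as a trigonometric polynomial. Then $\|p\|/\sqrt{\#p}\le\|p\|_2\le\sup|p|\le\|p\|$.

We use two theorems of Nazarov for $d=1$. For measurable $E,\Theta\subset\mathbb T$ with $|E|>0$ and $|\Theta|\le1/2$,
$$\|p\|\le(14/|E|)^{\#p-1}\sup_E|p|, \tag{5}$$
$$\|p\|_2\le\exp\big(C\,\#p\,|\Theta|\big)\sup_{\mathbb T\setminus\Theta}|p|. \tag{6}$$
The first is [8, Theorem 1.4]. The second is the $L^2$ case of the main theorem of [9], with the norm on $\mathbb T\setminus\Theta$ bounded by the supremum.

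For $p\neq0$ and $0<\varepsilon\le1$, inequality (5) gives
$$\big|\{|p|<(\varepsilon/14)^{\#p-1}\|p\|\}\big|\le\varepsilon. \tag{7}$$
This holds on $\mathbb T^d$ as well: choose $v\in\mathbb Z^d$ that separates the frequencies of $p$, apply (7) on each circle $t\mapsto\theta+tv$, and integrate over $\theta$.

Now take $x\in\Sigma_s(\mathbb Z^d)$, $y\in\Sigma_f(\mathbb Z^d)$, $p=x$ and $\varepsilon=1/(2f)$. Since $|y|^2\le f\|y\|_2^2$ pointwise, the set in (7) carries at most half of $\int|y|^2$. Hence $\|x*y\|_2\ge 2^{-1/2}(28f)^{1-s}\|x\|\|y\|_2$, and
$$L_G(s,f)\le s\log(28f)\qquad\text{for torsion-free Abelian }G. \tag{8}$$

## III. Compressed Representation of the Center

In this section $G$ is a non-trivial finitely generated torsion-free nilpotent group. Its center $Z$ is free Abelian of finite rank, and $\bar G=G/Z$ is torsion-free of smaller class [10, Section 5.2]. Bars denote images in $\bar G$. The non-zero restrictions $x_u$ of $x$ to the cosets $u\in\bar G$ are called the *fibers* of $x$.

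Let $I=\operatorname{supp}x$ and $J=\operatorname{supp}y$. In general these sets have no Freiman isomorphic copy in $\mathbb Z$. We therefore compress only the position of a point within its coset.

**Definition 1.** A *labeling* in $\mathbb Z^d$ consists of $\mathbb Z^d$-valued maps $\phi$ on $I$, $\psi$ on $J$, $\chi$ on $IJ$ and $\omega$ on $\bar I\times\bar J$, such that $\phi$ and $\psi$ are injective on each coset of $Z$ and
$$\chi(gh)=\phi(g)+\psi(h)+\omega(\bar g,\bar h),\qquad g\in I,\ h\in J. \tag{9}$$

*Remark.* Every section $\tau:\bar G\to G$ gives a *natural labeling* with values in $Z$. Here $\phi,\psi,\chi$ are all given by $g\mapsto\tau(\bar g)^{-1}g$, and $\omega(u,v)=\tau(uv)^{-1}\tau(u)\tau(v)$.

The natural labels can be arbitrarily large. We shrink them by linear algebra, in the spirit of Konyagin and Lev [5].

**Lemma 1.** *There is a labeling in $\mathbb Z$ with $|\omega|\le4q^32^q$, where $q=|I||J|$.*

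*Proof.* Regard (9) as $q$ homogeneous equations in at most $4q$ rational unknowns. Each row has four non-zero entries, all $\pm1$. By Hadamard's inequality every minor is at most $2^q$ in modulus. Cramer's rule then gives a basis of the solution space consisting of integer vectors with entries bounded by $2^q$.

Injectivity requires that at most $q^2$ linear forms do not vanish. None of them vanishes on the whole solution space, because the coordinates of a natural labeling are solutions. Their product is thus a non-zero polynomial of degree at most $q^2$ in the basis coefficients. It is non-zero for some choice of these coefficients in $\{0,\dots,q^2\}$. ∎

Given a labeling and $\theta\in\mathbb T^d$, define a sequence on $\bar G$ by
$$x^\theta(u)=\sum_{g\in I\cap u}x(g)\,\mathbf e(\theta\cdot\phi(g)).$$
Define $y^\theta$ and $r^\theta$, where $r=x*y$, in the same way using $\psi$ and $\chi$. Then $\|r^\theta\|\le\|r\|$, and (9) gives
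$$r^\theta(w)=\sum_{uv=w}\mathbf e(\theta\cdot\omega(u,v))\,x^\theta(u)\,y^\theta(v). \tag{10}$$

**Lemma 2.** *Let $x$ and $y$ have $N$ and $N'$ fibers, and let $L_{\bar G}(N,N')\le\ell<\infty$. For a labeling in $\mathbb Z^d$, let $E$ be the set of $\theta\in\mathbb T^d$ with $|\mathbf e(\theta\cdot\omega(u,v))-1|\le e^{-\ell}/2$ for all $u,v$. Then all fibers $x_u,y_v$ satisfy*
$$\|x*y\|\ge\tfrac12e^{-\ell}\,(|E|/42)^{\#x_u+\#y_v-2}\,\|x_u\|\|y_v\|. \tag{11}$$
*In particular, with $q=\#x\,\#y$,*
$$\|x*y\|\ge\exp\big(-\#x_u\,\#y_v\,(\ell+Cq)\big)\,\|x_u\|\|y_v\|. \tag{12}$$

*Proof.* For $\theta\in E$, equation (10) gives $\|r^\theta-x^\theta*y^\theta\|\le\frac12e^{-\ell}\|x^\theta\|\|y^\theta\|$. By the choice of $\ell$,
$$\|r\|\ge\tfrac12e^{-\ell}\|x^\theta\|\|y^\theta\|\ge\tfrac12e^{-\ell}|x^\theta(u)|\,|y^\theta(v)|.$$
As a function of $\theta$, $x^\theta(u)$ is a trigonometric polynomial with $\#x_u$ terms and norm $\|x_u\|$, and likewise for $y^\theta(v)$. Apply (7) to both with $\varepsilon=|E|/3$. Some $\theta\in E$ avoids the two exceptional sets, which proves (11).

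For the labeling of Lemma 1, $E$ contains an interval of length $e^{-\ell-Cq}$ around $0$. Since $m+m'-1\le mm'$ for positive integers, (12) follows. ∎

## IV. A Universal Reverse Young Inequality

A group is *residually torsion-free nilpotent* if every element other than $1$ survives in some torsion-free nilpotent quotient.

**Theorem 1.** *There is an absolute constant $C_0$ such that*
$$L_G(s,f)\le C_0(sf)^4$$
*for all $s,f$ and every residually torsion-free nilpotent group $G$.*

*Remark.* Applying (12) at every step of a central series would multiply the loss each time. We avoid this by an induction on $sf$, in which the multiplication is paid for by a drop in the number of fibers.

*Proof.* Any two finite supports map injectively into a torsion-free nilpotent quotient. This preserves $\|x\|$ and $\|y\|$ and does not increase $\|x*y\|$. So it suffices to bound $\Lambda(q)$, the supremum of $L_G(s,f)$ over $sf\le q$ and all finitely generated torsion-free nilpotent $G$.

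Clearly $\Lambda(1)=0$. Let $q\ge2$ and assume $\Lambda(q')\le C_0q'^4$ for $q'<q$. Suppose that
$$\#x=s,\quad\#y=f,\quad sf=q,\quad\|x\|=\|y\|=1,\quad\|x*y\|\le e^{-L}$$
with $L\ge0$. We have to show $L\le C_0q^4$.

As long as $G\to\bar G$ is injective on both supports, replace $G$ by $\bar G$. This stops before the trivial group is reached. We may therefore assume that the numbers $N,N'$ of fibers satisfy $\Delta:=q-NN'\ge1$.

*Case 1: $\Delta\le3q/8$.* Write $x=x'+x''$, where $x''$ collects the fibers with a single term, and split $y$ in the same way. Then $\#x'\le2(s-N)$, so $\#x'\cdot f\le2\Delta<q$. Consequently
$$\|x*y\|\ge e^{-\Lambda(2\Delta)}\|x'\|-\|x''\|\ge e^{-\Lambda(2\Delta)}-2\|x''\|.$$
The same bound holds with $y''$ in place of $x''$. Thus either $L\le\Lambda(2\Delta)+\log2$, or both $\|x''\|$ and $\|y''\|$ are at least $\frac14e^{-\Lambda(2\Delta)}$.

In the second case the images of $x$ and $y$ in $\bar G$ have at least this norm, since single terms cannot cancel. In either case, with $\gamma=\Delta/q$,
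$$L\le\Lambda(q-\Delta)+2\Lambda(2\Delta)+\log16\le C_0q^4\big((1-\gamma)^4+32\gamma^4\big)+\log16.$$
The bracket is convex in $\gamma$ and is at most $1-\gamma/2$ at $\gamma=0$ and $\gamma=3/8$, hence in between. Since $\gamma\ge1/q$, we get $L\le C_0q^4$ whenever $C_0\ge1$.

*Case 2: $NN'<5q/8$.* Put $t_i=4^{-i}L$ for $i\ge0$. Let $x^{(i)}$ be the sum of the fibers of $x$ of norm at least $e^{-t_i}/s$, and $y^{(i)}$ the sum of the fibers of $y$ of norm at least $e^{-t_i}/f$. Each discarded part has norm at most $e^{-t_i}$, so
$$\|x^{(i)}*y^{(i)}\|\le3e^{-t_i}.$$
Let $Q_i$ be the product of the numbers of fibers of $x^{(i)}$ and $y^{(i)}$. Then $5q/8\ge Q_0\ge Q_1\ge\dots\ge1$. Take the least $i$ with $Q_{i+1}\ge Q_i/2$. It satisfies $Q_i\le2^{-i}Q_0$, and in particular $2^i\le q$.

Choose fibers $x_u$ of $x^{(i+1)}$ and $y_v$ of $y^{(i+1)}$ with the fewest terms. Then
$$\#x_u\,\#y_v\le q/Q_{i+1}\le2q/Q_i,\qquad\|x_u\|\|y_v\|\ge e^{-t_i/2}/q.$$
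Applying (12) to $x^{(i)},y^{(i)}$ with $\ell=C_0Q_i^4$ gives
$$\frac{t_i}2\le\frac{2q}{Q_i}\big(C_0Q_i^4+Cq\big)+\log3q\le2C_0qQ_i^3+C'q^2,$$
where $C'$ does not depend on $C_0$. Therefore
$$L=4^it_i\le4C_0qQ_0^3+2C'q^4\le\Big(\frac{125}{128}C_0+2C'\Big)q^4.$$
The choice $C_0=\max\{1,256C'\}$ closes the induction. ∎

## V. Estimation of the Lower Bound for Fixed Sparsity

We now fix $s$ and let $f$ grow. On nilpotent groups the loss is then sublinear by a power of $f$.

**Theorem 2.** *For $s\ge2$ and $k\ge1$ there is $C=C(s,k)$ such that*
$$L_G(s,f)\le Cf^{\,1-(4s)^{-k}}$$
*for all $f$ and every torsion-free nilpotent group $G$ of class at most $k$.*

We begin with a reduction that is valid in any group. Translate $x$ on the left so that $1\in I$, and put $S=I\cup I^{-1}$. Join $h,h'\in J$ if $Ih\cap Ih'\ne\emptyset$. The restrictions of $y$ to the components of this graph have convolutions with $x$ whose supports are disjoint. Hence one of these restrictions has at least the loss of $y$. After a right translation we may therefore assume
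$$J\subset S^{2f-2},\qquad G=\langle S\rangle. \tag{13}$$

*Proof of Theorem 2.* Constants may depend on $s$ and $k$. The case $k=1$ follows from (8). Let $k\ge2$, put $\delta=(4s)^{1-k}$, and assume the theorem for $k-1$. Suppose that (13) holds, $\|x\|=\|y\|=1$ and $\|x*y\|=e^{-L}$. Fix a fiber $x_u$ with $\|x_u\|\ge1/s$.

Let $\tilde y$ be a sum of $N$ fibers of $y$, one of which is $y_v$. We claim that
$$\log\frac{\|y_v\|}{\|x*\tilde y\|}\le3N^{s-1}+C\log2f, \tag{14}$$
$$\log\frac{\|y_v\|}{\|x*\tilde y\|}\le C\,\#y_v\,\big(N^{1-\delta}+\log2f\big). \tag{15}$$
We use the natural labeling of a section that picks a shortest word in $S$ from each coset. Lemma 3 in Appendix A, applied to (10), gives
$$\|x*\tilde y\|\ge e^{-3N^{s-1}}\sup_\theta|x^\theta(u)\,y^\theta(v)|.$$
The polynomial on the right has at most $sf$ terms, and by (8) its norm is at least $(28f)^{-s}\|x_u\|\|y_v\|$. This proves (14).

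For (15), note that $G$ is a quotient of the free nilpotent group of rank $s$ and class $k$, which has polynomial growth [12]. Thus $|S^n|\le(2n)^D$ for all $n\ge1$, with $D=D(s,k)$. By (13), all values of $\omega$ lie in $S^{4f}$. The set $W\subset Z$ consisting of these values and the identity therefore satisfies $|W^j|\le(8fj)^D$. By induction we may take $\ell=CN^{1-\delta}$ in Lemma 2, and Lemma 4 in Appendix B gives $\log(1/|E|)\le C(\ell+\log2f)$. Now (11) proves (15).

By Theorem 1 we may assume that $f$ is large. We may also assume $L\ge\sqrt f$. Put $M=(4s)^k$ and $t_i=iL/(M+1)$ for $1\le i\le M+1$. Let $y^{(i)}$ be the sum of the $N_i$ fibers of $y$ of norm at least $e^{-t_i}$. Then $\|x*y^{(i)}\|\le2fe^{-t_i}$.

The largest fiber of $y$ has norm at least $1/f$, so it belongs to $y^{(1)}$. Applying (14) to it gives $t_1\le3N_1^{s-1}+C\log2f$. Hence $N_1\ge f^{1/(2s)}$ for large $f$.

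Since $N_1\le\dots\le N_{M+1}\le f$, some $i\le M$ satisfies $N_{i+1}\le f^{1/M}N_i$. Apply (15) to $y^{(i+1)}$ and to a fiber of $y^{(i)}$ with at most $f/N_i$ terms. This gives
$$\frac L{M+1}-\log2f\le C\frac f{N_i}N_{i+1}^{1-\delta}\le Cf^{1+1/M}N_i^{-\delta}\le Cf^{1-1/M},$$
because $\delta/(2s)=2/M$. ∎

For $s=2$, reduction (13) leads to a cyclic group, so $s=3$ is the first case in which commutativity can matter. In class two we obtain the optimal exponent.

**Theorem 3.** *There is an absolute constant $C$ such that*
$$L_G(3,f)\le Cf^{1/4}$$
*for all $f$ and every torsion-free nilpotent group $G$ of class at most two.*

The proof takes place in the discrete Heisenberg group
$$H=\langle a,b,z\mid ab=baz,\ z\text{ central}\rangle.$$
Every sparse sequence on $H$ can be written uniquely as $y=\sum_kb^ky_k$, with *levels* $y_k$ supported on $\langle a,z\rangle\cong\mathbb Z^2$. Substituting $a=\mathbf e(\xi)$ and $z=\mathbf e(\theta)$ turns the levels into functions on $\mathbb T^2$. For $x=\beta_0+\beta_1a+b$, the relation $ab^k=b^kaz^k$ shows that $r=x*y$ has the levels
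$$r_k=V(\xi+k\theta)\,y_k+y_{k-1},\qquad V(\xi)=\beta_0+\beta_1\mathbf e(\xi). \tag{16}$$
Such recursions are familiar from the study of invertibility in $\ell^1(H)$, see [6]. We will show that a loss $L$ forces about $L$ levels, about $L$ powers of $a$ in each level, and about $L^2$ powers of $z$ for each of these. If there are more levels, the last two counts decrease too slowly to compensate.

*Proof of Theorem 3.* After a left translation and scaling, $x=\beta_0+\beta_1a+b$ with $a,b\in G$ and $|\beta_0|,|\beta_1|\le1$. By (13) we may assume $G=\langle a,b\rangle$. If $x$ has fewer than three terms or $ab=ba$, use (8). Otherwise define $z$ by $ab=baz$. It is central and has infinite order. If $b^ka^mz^l=1$, then taking commutators with $a$ and $b$ gives $k=m=0$, and so $l=0$. Thus $G=H$.

Scale $y$ and multiply it on the right by a power of $b$, so that $\|y_0\|=1=\max_k\|y_k\|$. Write $\|r\|=e^{-L}$. As $\|x\|\|y\|\le3f$, it suffices to prove $f\ge cL^4$ for large $L$. We may assume $f\le L^4$.

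*Step 1: the levels.* For $L/2\le t<L$, let $n(t)$ be the least $k\ge1$ with $\|y_k\|<e^{-t}$. This function is non-decreasing and at most $f$. By (16), $\|y_{k-1}\|\le2\|y_k\|+\|r_k\|$. Iterating gives $1\le2^{n(t)+1}e^{-t}$, hence $n(t)\ge L/2$.

Fix $t$ for which $n(t)(L-t)^{20}$ is at least half of its supremum over $[L/2,L)$, and put
$$\lambda=\frac{L-t}{16},\qquad n=n(t+8\lambda),\qquad K=\frac n\lambda\ge1.$$
Comparison with the values at $t+8\lambda$ and at $L/2$ yields
$$n(t)\le n\le2^{21}n(t),\qquad n\lambda^{20}\ge cL^{21}. \tag{17}$$
Since $n\le L^4$, we have $\lambda\ge cL^{17/20}$. For large $L$ it follows that $e^\lambda\ge4f$ and $K^{1/4}/\lambda\le CL^{-1/16}$.

Let
$$P(\xi,\theta)=\max_{0\le j\le n}\prod_{i=1}^j|V(\xi+i\theta)|.$$
Solving (16) downwards from level $n$ gives $|y_k(\xi,\theta)|\le(\|r\|+\|y_n\|)\,P(\xi+k\theta,\theta)$ for $0\le k<n$. Therefore
$$|y_k(\xi,\theta)|\le2e^{-t-6\lambda} \tag{18}$$
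wherever $P(\xi+k\theta,\theta)\le e^{2\lambda}$. By Lemma 5 in Appendix C, (18) holds in two situations:

- for every $\theta$, on a set of $\xi$ of measure at least $1/(2K^2)$;
- for all $\xi$, if $\theta$ lies outside a set $\Theta$ with $|\Theta|\le CK^{1/4}/\lambda\le1/2$.

*Step 2: the powers of $a$.* Fix $0\le k<n(t)$ and write $y_k=\sum_mp_m(\theta)\mathbf e(m\xi)$. Since $\sup|y_k|\ge e^{-t}/\sqrt f$, there is $\theta_0$ with $\sum_m|p_m(\theta_0)|\ge2e^{-t-\lambda}$. Let $\mathcal M$ be the set of $m$ with $|p_m(\theta_0)|\ge e^{-t-4\lambda}$. The other terms contribute at most $fe^{-t-4\lambda}\le\frac14e^{-t-3\lambda}$ to this sum.

The polynomial $\sum_{m\in\mathcal M}p_m(\theta_0)\mathbf e(m\xi)$ therefore has norm at least $e^{-t-\lambda}$. By (18), its modulus is at most $e^{-t-3\lambda}$ on a set of measure at least $1/(2K^2)$. Now (5) gives
$$|\mathcal M|\ge\frac{2\lambda}{\log(28K^2)}\ge c\lambda K^{-1/4}.$$

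*Step 3: the powers of $z$.* For $m\in\mathcal M$ we have
$$\|p_m\|_2\ge|p_m(\theta_0)|/\sqrt f\ge2e^{-t-5\lambda}.$$
For $\theta\notin\Theta$, inequality (18) gives $|p_m(\theta)|\le\sup_\xi|y_k(\xi,\theta)|\le2e^{-t-6\lambda}$. By (6), $\lambda\le C\,\#p_m\,|\Theta|$, and so $\#p_m\ge c\lambda^2K^{-1/4}$.

Summing over $m$ and $k$, and using (17) and $\lambda\le L$, we obtain
$$f\ge c\,n\lambda^3K^{-1/2}=c\,n^{1/2}\lambda^{7/2}\ge c'L^{21/2}\lambda^{-13/2}\ge c'L^4.\qquad∎$$

## VI. Cancellations in the Heisenberg Group

The identity from the introduction produces cancellation at the single frequency $\theta=1/n$. To use it on $H$ we must suppress the distant frequencies, which costs a factor of order $n^2$ in sparsity.

**Theorem 4.** *If $G$ contains a copy of $H$, then $L_G(3,f)\ge cf^{1/4}$ for all sufficiently large $f$. This loss already occurs for the fixed sequence $x=1+a+b$.*

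*Proof.* Here $V(\xi)=1+\mathbf e(\xi)$ and $\int_{\mathbb T}\log|V|=0$. Fix a positive integer $M$ with
$$\int_{\mathbb T}\log\big(|V(\xi)|+2\pi/M\big)\,d\xi<\tfrac18\log2. \tag{19}$$
For a large multiple $n$ of $4$, put
$$w(\theta)=\bigg(\frac1{Mn}\sum_{l=0}^{Mn-1}\mathbf e\big(l(\theta-1/n)\big)\bigg)^{n}.$$
Then $|w|\le1=w(1/n)$, and $|w|\le2^{-n}$ at distance at least $1/(Mn)$ from $1/n$. Let $y$ have the levels
$$y_k=(-1)^kw(\theta)\prod_{i=k+1}^{n-1}V(\xi+i\theta),\qquad0\le k<n,$$
and no others. Each level has degree less than $n$ in $a$ and less than $(M+1)n^2$ in $z$. Thus $\#y\le(M+1)n^4$.

By (16), the only non-zero levels of $r=x*y$ are
$$r_n=-w,\qquad r_0=w\prod_{i=0}^{n-1}V(\xi+i\theta).$$
If $\theta$ has distance at least $1/(Mn)$ from $1/n$, then $|r_0|\le1$. Otherwise
$$|r_0|\le\prod_{i=0}^{n-1}\big(|V(\xi+i/n)|+2\pi/M\big)\le2^{n/8}$$
for large $n$, because the Riemann sums for (19) converge uniformly in $\xi$. Hence $\|r\|\le\sqrt{3\,\#y}\,\|r\|_2\le Cn^22^{n/8}$.

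On the other hand, evaluate $y_{n/2-1}$ at $(\xi,\theta)=(1/4,1/n)$. The arguments of its $n/2$ factors $V$ lie in $[3/4,5/4]$, where $|V|\ge\sqrt2$. So $\|y\|\ge2^{n/4}$, and the loss is at least $\frac n8\log2-C\log n$. Take the largest $n$ with $(M+1)n^4\le f$. ∎

Every non-Abelian torsion-free nilpotent group contains $H$: take $a$ in the second center but not in the center, and $b$ not commuting with $a$. Combining (4) and (8) with Theorems 2–4 gives the following dichotomy.

**Corollary 1.** *Let $G$ be torsion-free nilpotent of class $k$ and let $s\ge3$. Then $\alpha_G(s,f)$ is bounded below by a power of $f$ as $f\to\infty$ if and only if $G$ is Abelian. For $k\ge2$ the bounds (3) hold with $\delta=(4s)^{-k}$. For $k=2$,*
$$\log\frac1{\alpha_G(3,f)}\asymp f^{1/4}\qquad(f\to\infty).$$

*Remark.* Replacing $z$ by a scalar $\mathbf e(\theta)$ gives twisted convolution on $\mathbb Z^2$, which describes the composition of sums of time-frequency shifts. For $x=\beta_0+\beta_1a+b$, Steps 1 and 2 in the proof of Theorem 3 apply at this single $\theta$ and give $f\ge cn\lambda K^{-1/2}\ge c'L^2$. At $\theta=1/n$ the example above has fewer than $n^2$ terms. The worst loss over all $\theta$ therefore has order $f^{1/2}$.

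## Appendix

### A. The Leading-Term Bound

A torsion-free nilpotent group carries a two-sided invariant total order, obtained lexicographically from its upper central series.

**Lemma 3.** *Let $G$ carry such an order and let $\sigma:G\times G\to\mathbb C$ have modulus one. Put $(x\,\natural\,y)(w)=\sum_{uv=w}\sigma(u,v)x(u)y(v)$. For $x\in\Sigma_s(G)$ and $y\in\Sigma_f(G)$,*
$$\|x\,\natural\,y\|\ge\kappa(s,f)\|x\|\|y\|,\qquad\kappa(s,f):=16^{1-\binom{s+f-2}{s-1}}\ge e^{-3f^{s-1}}.$$

*Proof.* This is clear if $s=1$ or $f=1$. Otherwise $\kappa(s,f)=\kappa(s-1,f)\kappa(s,f-1)/16$, and we use induction on $s+f$.

Suppose that $\|x\|=\|y\|=1$ and $\|x\,\natural\,y\|<\kappa(s,f)$. Let $u$ and $v$ be the largest points of the two supports. Removing $u$ from $x$ gives $\|x\,\natural\,y\|\ge\kappa(s-1,f)-2|x(u)|$, so $|x(u)|\ge\kappa(s-1,f)/4$. Likewise $|y(v)|\ge\kappa(s,f-1)/4$. The product $uv$ has only one representation, so $\|x\,\natural\,y\|\ge|x(u)y(v)|\ge\kappa(s,f)$, a contradiction.

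The last inequality in the statement follows from $\binom{s+f-2}{s-1}\le f^{s-1}$. ∎

### B. Bohr Sets under Polynomial Growth

The following argument with almost invariant sets is standard in additive combinatorics. We write $jW$ for the $j$-fold sumset, with $0W=\{0\}$.

**Lemma 4.** *Let $R\ge2$, $D\ge1$ and $0\in W\subset\mathbb Z^d$, and suppose that $|jW|\le(Rj)^D$ for all $j\ge1$. For $0<\rho\le1$, the set*
$$E=\{\theta\in\mathbb T^d:|\mathbf e(\theta\cdot w)-1|\le\rho\text{ for all }w\in W\}$$
*has measure at least $(\rho/R)^{C(D)}$.*

*Proof.* Put $\eta=\rho^2/(4R^D)$. Let $j\ge0$ be least with $|(j+1)W|\le(1+\eta)|jW|$, and put $T=jW$. If $j\ge1$, then $(1+\eta)^j\le(Rj)^D$, so $j\eta/2\le D\sqrt{Rj}$. In all cases $|T|\le(2DR/\eta)^{2D}$.

The probability measure $d\nu=|T|^{-1}\big|\sum_{l\in T}\mathbf e(\theta\cdot l)\big|^2d\theta$ has density at most $|T|$. For $w\in W$, Parseval's identity gives
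$$\int|\mathbf e(\theta\cdot w)-1|^2\,d\nu=\frac{|T\,\triangle\,(T+w)|}{|T|}\le2\eta.$$
Hence $\nu(\mathbb T^d\setminus E)\le2\eta|W|/\rho^2\le1/2$, and $|E|\ge1/(2|T|)$. ∎

### C. Products along a Rotation

**Lemma 5.** *Let $V(\xi)=\beta_0+\beta_1\mathbf e(\xi)$ with $|\beta_0|,|\beta_1|\le1$. Let $n=K\lambda$ be a positive integer with $K\ge1$, and let $P(\xi,\theta)=\max_{0\le j\le n}\prod_{i=1}^j|V(\xi+i\theta)|$.*

*(a) For every $\theta$, the set of $\xi$ with $P(\xi,\theta)\le e^{2\lambda}$ has measure at least $1/(2K^2)$.*

*(b) There is $\Theta\subset\mathbb T$ with $|\Theta|\le CK^{1/4}/\lambda$ such that $P(\xi,\theta)\le e^{2\lambda}$ for all $\xi$ and all $\theta\notin\Theta$.*

*Proof.* Factoring out the larger coefficient gives $|V(\xi)|\le|1+\beta\mathbf e(\xi)|$ for some $|\beta|\le1$. Put $\rho=e^{-1/K}$ and
$$g(\xi)=\log|1+\rho\beta\mathbf e(\xi)|=-\operatorname{Re}\sum_{h\ge1}\frac{(-\rho\beta)^h}h\,\mathbf e(h\xi).$$
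Then $\int g=0$ and $|g|\le\sum_{h\ge1}\rho^h\le K$. For $|\zeta|\le1$ we have
$$|1+\rho\zeta|^2-\rho|1+\zeta|^2=(1-\rho)(1-\rho|\zeta|^2)\ge0,$$
so $\log|V|\le g+1/(2K)$. Thus $P(\xi,\theta)\le e^{2\lambda}$ whenever the sums $S_j=\sum_{i=1}^jg(\xi+i\theta)$ are at most $\lambda$ for all $j\le n$.

(a) Let $F(\xi)=g(\xi+\theta)-1/K$, and let $E$ be the set of $\xi$ with $S_j\le j/K$ for all $j\ge1$. The maximal ergodic theorem for the rotation by $\theta$ states that $\int_{\mathbb T\setminus E}F\ge0$. Hence $\int_EF\le-1/K$. Since $|F|\le2K$, we get $|E|\ge1/(2K^2)$. On $E$ we have $S_j\le\lambda$ for $j\le n$.

(b) Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$, and put $\kappa_h=\rho^h/(h\lambda)$. Summing geometric series gives
$$|S_j|\le\lambda\sum_{h\ge1}\frac{\kappa_h}{2\langle h\theta\rangle}$$
for all $j$ and $\xi$. So we may take $\Theta=\{\sum_hF_h\ge1\}$, where $F_h(\theta)=\min\{1,\kappa_h/(2\langle h\theta\rangle)\}$.

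Since $2\langle h\theta\rangle$ is uniformly distributed on $[0,1]$, we have $\int F_h^{5/4}\le5\kappa_h$. Minkowski's inequality in $L^{5/4}$ now yields
$$|\Theta|^{4/5}\le\sum_{h\ge1}(5\kappa_h)^{4/5}\le C\lambda^{-4/5}\int_0^\infty u^{-4/5}e^{-4u/(5K)}\,du\le C'\lambda^{-4/5}K^{1/5}.\qquad∎$$
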